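# Transversal Passivity under Arbitrary Participation: Sharp Stability Radii and a Mirror-Flow Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a server and a population of transversally passive clients remain stable if the participating clients change arbitrarily between rounds. We treat federated averaging with squared losses and labels generated by a teacher parameter. The model is scalar and real analytic, the samples range over a compact set with nonempty interior, and the sample gradients are nonzero with directions that vary in at least two dimensions. Every such model has one of three types. At almost every teacher, the largest initial error that no schedule of $T$ rounds can drive out of a small fixed ball has exact order $T^{-1/2}$, $T^{-1/4}$, or $1$, according to the type. Over an infinite horizon, under persistent excitation with window $N$ and a small fixed level, the orders are $N^{-1}$, $N^{-1/2}$, and $1$. The third type occurs if and only if, locally, the client manifolds are hyperplanes in a common predictor space and training is a time-warped mirror flow with a complete set of conserved quantities. Factorized linear models realize all three types.

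## 1. Introduction

We study feedback loops in which one state is pulled toward many target manifolds while the set of active targets changes with time. Examples include federated learning with partial participation [2], continual learning [3], and identification with time-varying regressors [4]. Each sample defines the manifold of parameters that fit it, and with exact labels all these manifolds contain the teacher. The basic question is whether a state that starts near the teacher stays near it for every order of the samples.

Passivity is suited to this question because its certificates are assembled from the subsystems [5]. Yue and Zelazo [1] adapted it to manifold targets under the name *transversal passivity*. They showed that an interconnection leaves a residual supply, and they obtained port convergence from a dissipation margin and compact confinement. Their federated example has a fixed set of clients, a scalar–vector factorized model, and a conserved quantity that provides the confinement. It leaves open whether the residual can destabilize the loop when participation varies, and whether conserved quantities are necessary.

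Earlier work gives sufficient conditions and examples of failure. The least-mean-squares algorithm is robust for all regressor sequences, and a local version was given for backpropagation [6]. Aiming conditions yield convergence under random sampling [7]. In the other direction, data ordering can disrupt training in experiments [8], and homogeneous networks can forget catastrophically [9].

A separate literature studies the structure of training dynamics. Commuting parametrizations generate mirror flows [10], and time warping extends this description to the scalar–vector factorization [11], [12]. Conserved quantities can be counted using Lie brackets of gradients [13]. Exact independence of the data order, a different requirement from stability, is characterized in [14]. To our knowledge, these works give neither a necessary condition for stability under every order nor sharp stability radii.

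Two mechanisms must be controlled. Nearly satisfied clients can rotate the error with very little dissipation, as was used for linear regression in [3]. With curved targets, a closed rotation may increase the transverse error. This is an accessibility phenomenon of the kind in Carathéodory's treatment of entropy [15]. The rotation may also move the state along the common target, by the area effect of nonholonomic control [16].

Our results, all under Assumption 1 below, are as follows.

(i) We divide analytic models into three types, using a curvature condition on the client manifolds and an integrability condition on their normals. Both conditions hold exactly for the models with a local mirror form (Theorem 1).

(ii) For each type and almost every teacher, we find the exact order of the stability radius, both on a finite horizon and under persistent excitation (Theorem 2).

(iii) We deduce that stability under every schedule, on any non-null set of teachers, forces the mirror form and hence a complete set of conserved quantities (Corollary 1).

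Section 2 sets up the problem and Section 3 develops the geometry. Section 4 proves confinement, and Section 5 constructs the matching escapes. Section 6 classifies several models, and Section 7 concludes.

**Notation.** Norms are Euclidean, $\mathrm P_V$ is the orthogonal projection onto $V$, and $\mathrm d^j$ is the $j$th differential. Vector fields act on functions by differentiation, and $[X,Y]$ is their Lie bracket. The letters $c,C$ denote positive constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. We often use that a nonzero analytic function on a connected open set has a nowhere dense, null zero set.

## 2. Preliminaries

### 2.1 Models and Client Manifolds

Let $\mathcal W\subseteq\mathbb R^n$ and $\mathcal X\subseteq\mathbb R^d$ be open and connected. Let $f:\mathcal W\times\mathcal X\to\mathbb R$ be real analytic, and let $\mathcal K\subset\mathcal X$ be compact with nonempty interior. Write
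$$g_x(w)=\nabla_wf(w,x),\qquad H_x(w)=\nabla_w^2f(w,x),$$
and define
$$D_w=\operatorname{span}\{g_x(w):x\in\mathcal K\},\qquad m=\max_w\dim D_w .$$
By analyticity, $D_w$ contains $g_x(w)$ for all $x\in\mathcal X$. It therefore contains the space $E_x(w)$ spanned by $g_x(w)$ and its first derivatives in $x$.

**Assumption 1.** The gradient $g_x(w)$ is nonzero on $\mathcal W\times\mathcal K$, and $\dim E_x(w)\ge3$ for some $(w,x)$.

This assumption is in force throughout. Its second part says that the direction of the gradient varies with the sample in at least two dimensions. It implies $m\ge3$.

Call $w$ *regular* if $\dim D_w=m$ and $\dim E_x(w)\ge3$ for some $x$. The regular points form an open set with null complement. Near a regular point, the predictions at $m$ samples with independent gradients define a submersion $\Phi$ into $\mathbb R^m$ with $\ker\mathrm d\Phi=D^\perp$. Hence, locally,
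$$f(w,x)=\bar f(\Phi(w),x).\tag{1}$$
Put $\theta=\Phi(w)$, $X_i=\nabla\Phi_i$, and $X_\xi=\sum_i\xi_iX_i$. For $\xi=\nabla_\theta\bar f$, the chain rule gives
$$g_x=X_\xi,\qquad H_x[v,v]=\nabla_\theta^2\bar f[\mathrm d\Phi\,v,\mathrm d\Phi\,v]+\langle\xi,\mathrm d^2\Phi[v,v]\rangle.\tag{2}$$

Fix a regular *teacher* $p$. The client with sample $x\in\mathcal K$ has residual, loss, and target
$$\phi_x(w)=f(w,x)-f(p,x),\qquad \ell_x=\tfrac12\phi_x^2,\qquad \mathcal Z_x=\{\phi_x=0\}.$$
If $e_x$ is the displacement of $w$ from its nearest point on $\mathcal Z_x$, then $\nabla\ell_x=\|g_x\|^2e_x+O(\|e_x\|^2)$. On a fixed ball about $p$ we thus have
$$\langle e_x,\nabla\ell_x\rangle\ge c\bigl(\|e_x\|^2+\|\nabla\ell_x\|^2\bigr).$$
In the terminology of [1], every client is input-output strictly $(\mathcal Z_x,\{0\})$-passive, with common indices.

Near $p$, the common target $\mathcal Z=\bigcap_x\mathcal Z_x$ is the manifold $\{\Phi=\Phi(p)\}$, with normal space $D_z$ at $z$. Let $r$ be its nearest-point projection and $e(w)=w-r(w)$. Define $\vartheta(w)\in D_p$ by $\mathrm d_p\Phi[\vartheta(w)]=\Phi(w)-\Phi(p)$. Then $\mathrm d_p\vartheta=\mathrm P_{D_p}$, and
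$$\vartheta=e+O(\|w-p\|\,\|e\|),\qquad \phi_x=\langle g_x(p),\vartheta\rangle+O(\|e\|^2).\tag{3}$$
All such estimates are uniform for $x\in\mathcal K$ and $w$ near $p$.

### 2.2 Rounds and Stability Radii

A *local solver* $U_x$ is one of the following, with the same choice for all clients:

- $K$ gradient steps on $\ell_x$ of size $\eta>0$, where $\eta\max_{x\in\mathcal K}\|g_x(p)\|^2<2$;
- the gradient flow of $\ell_x$ for a fixed time $\eta>0$.

The state, and hence $g_x$, changes by $O(|\phi_x|)$ during the update. Freezing $g_x$ gives, near $p$,
$$U_x(w)=w-\gamma_x\phi_xg_x+O(\phi_x^2),\qquad c\le\gamma_x\|g_x\|^2\le2-c.\tag{4}$$
Here $\gamma_x\|g_x\|^2$ equals $1-(1-\eta\|g_x\|^2)^K$ or $1-\exp(-\eta\|g_x\|^2)$, respectively.

A *schedule* is a sequence of finitely supported probability measures $\pi_t$ on $\mathcal K$. The closed loop is
$$w_{t+1}=\sum_x\pi_t(x)U_x(w_t).$$
This includes stochastic gradient descent with a constant step size and any sample order. A schedule is *$(N,\mu)$-exciting* if
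$$\frac1N\sum_{i=t}^{t+N-1}\sum_x\pi_i(x)\langle g_x(p),v\rangle^2\ge\mu\|v\|^2\qquad\text{for all }t\ge0,\ v\in D_p.$$

**Definition 1 (Stability radii).** Fix a small $\epsilon>0$. Let $R_T$ be the supremum of those $\rho_0\in[0,\epsilon]$ for which $\|w_0-p\|<\rho_0$ implies $\|w_t-p\|<\epsilon$ for all $t\le T$ and all schedules. Define $R_N^{\rm pe}$ in the same way, with all $t\ge0$ and all $(N,\mu)$-exciting schedules. The teacher is *stable* if $\inf_TR_T>0$ for every small $\epsilon$.

### 2.3 Frames of Clients

Fix a regular point and suppress it from the notation. Let $\mathbb S$ be the unit sphere of $D$, and take orthogonal complements within $D$.

An interior point $x$ of $\mathcal K$ is a *simple zero* of $v\in D$ if the function $x\mapsto\langle g_x,v\rangle$ vanishes there with nonzero differential. A *frame* for $v$ is a list of $m-1$ simple zeros whose gradients form a basis of $v^\perp$. By the implicit function theorem, every frame extends smoothly to nearby $v$.

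**Lemma 1 (Existence of frames).** There is a nonempty open convex cone $\Omega\subset D\setminus\{0\}$ with the following properties.

(i) *Frames:* the vectors $v\in\Omega$ have frames depending smoothly on $v/\|v\|$.

(ii) *Planes:* for each $v\in\Omega$, there is a nonempty open set of $u\in D$ for which $\{u,v\}^\perp$ is spanned by gradients of simple zeros of $v$.

*Proof.* For $(x_1,\dots,x_{m-1})\in\mathcal X^{m-1}$, let $G_l=\operatorname{span}\{g_{x_1},\dots,g_{x_l}\}$. Consider the conditions
$$\dim G_{m-1}=m-1,\qquad E_{x_j}+G_l=D\quad(l\in\{m-2,m-1\},\ j\le l).$$
Each holds for some tuple. For those involving $E_{x_j}$, choose $x_j$ with $\dim E_{x_j}\ge3$ and complete this space to $D$ with at most $m-3$ gradients. These are analytic rank conditions, so they hold simultaneously on a dense open set. Choose such a tuple in the interior of $\mathcal K^{m-1}$.

Let $v_0$ span $G_{m-1}^\perp$, and let $u_0,v_0$ span $G_{m-2}^\perp$. The conditions say that the tuple is a frame for $v_0$, and that $x\mapsto(\langle g_x,u_0\rangle,\langle g_x,v_0\rangle)$ is a submersion at $x_1,\dots,x_{m-2}$. The implicit function theorem continues both families of zeros to $(u,v)$ near $(u_0,v_0)$. Take for $\Omega$ a thin circular cone about $v_0$. ∎

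We also use an elementary fact about homogeneous quadratic maps $Q:\mathbb R^m\to\mathbb R^m$:
$$Q(v)\in\operatorname{span}\{v\}\text{ on a nonempty open set}\ \Longrightarrow\ Q(v)=l(v)v\text{ with }l\text{ linear}.\tag{5}$$
Indeed, the polynomial identities $v_iQ_j=v_jQ_i$ show that $v_i$ divides $Q_i$, with a quotient independent of $i$.

## 3. Cubic Compatibility

The following condition asks that the curvatures of all client manifolds through a point come from one cubic form.

**Definition 2 (Cubic compatibility).** A regular point $w$ is *compatible* if there is a symmetric trilinear form $B$ on $D_w$ such that
$$H_x[v,v]=B[g_x,v,v]\qquad\text{for all }x\in\mathcal K,\ v\in D_w\cap g_x^\perp.\tag{6}$$
It is *involutive* if $[g_x,g_{x'}](w)\in D_w$ for all $x,x'\in\mathcal K$.

**Lemma 2 (Propagation).** Each of these two properties holds either at every regular point or only on a relatively closed null set of regular points. If all regular points are compatible, then $B_w$ can locally be chosen analytic in $w$.

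*Proof.* The form in (6) is unique. If $B$ is the difference of two solutions, Lemma 1(i) shows that $B[v,v,v]$ is constant on $\Omega\cap\mathbb S$. It is then constant on $\mathbb S$ by analyticity, and zero because it is odd.

In (6), substitute
$$v=\|g_x\|^2u-\langle g_x,u\rangle g_x,\qquad u=\textstyle\sum_{i=1}^mc_ig_{x_i},\tag{7}$$
for all $x,x_i\in\mathcal K$ and $c_i\in\mathbb R$. This gives a linear system for a symmetric trilinear form on $\mathbb R^n$, with coefficients analytic on $\mathcal W$.

By uniqueness, its coefficient matrix has rank $j=\binom{m+2}{3}$ at every regular point. Such a point is therefore compatible exactly when all $(j+1)$-minors of the augmented matrix vanish. This proves the dichotomy. Solving $j$ independent equations gives the analytic choice of $B_w$.

For involutivity, use the $(m+1)$-minors of the matrices $(g_{x_1},\dots,g_{x_m},[g_x,g_{x'}])$. ∎

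**Definition 3 (Types).** The model has

- *type I* if some regular point is not compatible;
- *type II* if all regular points are compatible and some regular point is not involutive;
- *type III* if all regular points are compatible and involutive.

Let $\mathcal W_*$ consist of the incompatible regular points in type I, the noninvolutive regular points in type II, and all regular points in type III. By Lemma 2, $\mathcal W_*$ is open and has null complement.

### 3.1 A Cycle Criterion

A *cycle* at a regular point is a smooth $1$-periodic curve $\zeta$ in $\mathbb S$, together with frames $x_j(\tau)$ for $\zeta(\tau)$. The frames must be smooth, up to the endpoints, on each interval of a finite partition of $[0,1]$. Write $\zeta'=\sum_jh_jg_{x_j}$, and define the *gain*
$$\mathcal G=\int_0^1\sum_{j=1}^{m-1}h_j(\tau)\,H_{x_j(\tau)}[\zeta(\tau),\zeta(\tau)]\,\mathrm d\tau.$$
Reversing a cycle changes the sign of its gain.

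**Proposition 1 (Cycles with positive gain).** At every incompatible regular point there is a cycle with $\mathcal G>0$.

*Proof.* We assume that all gains vanish and derive (6).

*Step 1: a potential.* The frames of Lemma 1(i) define a one-form $\beta$ on $\Omega\cap\mathbb S$ by
$$\beta_\sigma[g_{x_j(\sigma)}]=H_{x_j(\sigma)}[\sigma,\sigma].$$
Its integrals over closed curves are gains, so $\beta=\mathrm dP$ for a smooth function $P$.

Any simple zero of $\sigma$ can be exchanged into the frame, since its gradient is nonzero. The new frame defines a one-form $\beta'$ near $\sigma$. Traversing a short arc with one frame and returning with the other shows that $\beta'=\beta$.

Extend $P$ to $\Omega$ homogeneously with degree three. Then
$$\langle\nabla P(v),g_x\rangle=H_x[v,v]\qquad\text{for every simple zero }x\text{ of }v\in\Omega.\tag{8}$$

*Step 2: the fourth differential.* Take $v,u$ as in Lemma 1(ii), and let $x$ be one of the associated zeros. It is a simple zero of $v+su$ for all small $s$. Differentiating (8) three times in $s$ gives $\mathrm d_v^4P[u,u,u,g_x]=0$. Thus
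$$\mathrm d_v^3(\nabla P)[u,u,u]\wedge u\wedge v=0.$$
This identity is polynomial in $u$, so it holds for all $u$. In particular, $\mathrm d_v^4P[u,u,u,y]=0$ whenever $u,y,v$ are mutually orthogonal.

Hence $\mathrm d_v^4P[u,u,u,u]$ is constant on the unit sphere of $v^\perp$, which is connected because $m\ge3$. Homogeneity also gives $\mathrm d_v^4P[v,\cdot,\cdot,\cdot]=0$. The function $P_0(v)=\|v\|^3$ has the same two properties, with constant $9/\|v\|$. Therefore
$$\mathrm d^4P=\kappa\,\mathrm d^4P_0$$
for a smooth function $\kappa$ on $\Omega$.

*Step 3: polynomiality.* Symmetry of fifth differentials gives
$$\mathrm d\kappa[y]\;\mathrm d^4P_0[u,u,u,u]=\mathrm d\kappa[u]\;\mathrm d^4P_0[y,u,u,u].$$
Given $y$, choose a unit vector $u$ orthogonal to $y$ and $v$. The right side vanishes, so $\mathrm d\kappa[y]=0$. Thus $\kappa$ is constant, and $P-\kappa P_0$ is a cubic form $\frac13B[v,v,v]$.

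Since $\nabla P_0(v)$ is parallel to $v$, equation (8) becomes (6) for simple zeros of vectors in $\Omega$. For $x$ in some nonempty open set, these vectors fill a nonempty open subset of $g_x^\perp$, so (6) holds on all of $g_x^\perp$. Substitution (7) and analyticity in $x$ extend it to every $x\in\mathcal K$. ∎

### 3.2 Connection to Mirror Flows

Call a factorization (1), with $\Phi$ a smooth submersion, *flat* if every level set of every $\bar f(\cdot,x)$, $x\in\mathcal K$, is locally a hyperplane. Generalized linear and linear-fractional predictors have this property.

**Lemma 3 (Flat factorizations).** For a flat factorization, a regular point is compatible if and only if there is a linear form $\alpha$ on $D$ with
$$\mathrm P_D[X_i,X_j]=\alpha(X_i)X_j-\alpha(X_j)X_i\qquad\text{for all }i,j.\tag{9}$$

*Proof.* Define a trilinear form on $D$ by $A[X_\xi,u,v]=\langle\xi,\mathrm d^2\Phi[u,v]\rangle$. Flatness and (2) give $H_x[v,v]=A[g_x,v,v]$ for $v\perp g_x$. Also,
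$$\langle[X_i,X_j],v\rangle=A[X_j,X_i,v]-A[X_i,X_j,v].$$
For any linear form $\alpha$, the trilinear form
$$B_\alpha[y,u,v]=A[y,u,v]-\alpha(u)\langle y,v\rangle-\alpha(v)\langle y,u\rangle$$
satisfies (6). It is fully symmetric exactly when (9) holds. This proves sufficiency.

Conversely, let a symmetric $B$ satisfy (6). For $v\in\Omega$, the covector $(A-B)[\cdot,v,v]$ annihilates a frame for $v$, so it is proportional to $v$. By (5), it equals $2\alpha(v)\langle\cdot,v\rangle$ for a linear $\alpha$. Hence $B=B_\alpha$. ∎

**Definition 4 (Mirror form).** A *mirror form* on an open set of regular points consists of a flat factorization, coordinates $(q,\chi)\in\mathbb R^m\times\mathbb R^{n-m}$, and smooth functions $\lambda>0$ and $\psi$ such that
$$\Phi=\nabla_q\psi(q,\chi),\qquad\nabla_q^2\psi\succ0,\qquad X_i=\lambda\,\frac{\partial}{\partial q_i}.\tag{10}$$

In these coordinates, the gradient flow of any loss $\mathcal L\circ\Phi$ is
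$$\dot q=-\lambda\nabla\mathcal L(\theta),\qquad\theta=\nabla_q\psi(q,\chi),\qquad\dot\chi=0.$$
This is a time-warped mirror flow in the sense of [11]. The $n-m$ conserved quantities $\chi$ form a *complete* set, since the gradients span all the remaining directions.

**Theorem 1 (Normal form).** A model of type III has a mirror form near every regular point. Conversely, a model with a mirror form near one regular point has type III.

The proof uses Weyl's theorem [17], in the following form. A torsion-free connection with curvature $\mathsf R$ has a projective Weyl tensor
$$\mathsf W(a,b)c=\mathsf R(a,b)c+P_1(a,c)b-P_1(b,c)a+P_2(a,b)c,$$
for certain bilinear forms $P_1,P_2$. This tensor has zero trace in each argument and satisfies the first Bianchi identity. If it vanishes identically and the dimension is at least three, there are local coordinates in which all geodesics are straight lines. Step 1 below is a version of Cartan's classical axiom of planes.

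*Proof.* Suppose the model has type III.

*Step 1: flatness.* Start from (1), and choose a local section $w(\theta)$ of $\Phi$. For $y\in\mathbb R^m$, let $v\in D_{w(\theta)}$ satisfy $\mathrm d\Phi\,v=y$. Define symmetric Christoffel symbols by
$$\langle\xi,\Gamma_\theta[y,y]\rangle=B_{w(\theta)}[X_\xi,v,v]-\langle\xi,\mathrm d^2\Phi[v,v]\rangle\qquad(\xi\in\mathbb R^m).$$
They are smooth by Lemma 2. By (2) and (6), the covariant Hessian of $\bar f(\cdot,x)$ vanishes on the tangent spaces of its level sets. These level sets are therefore totally geodesic, and $\mathsf R(a,b)b$ is tangent to one of them whenever $a$ and $b$ are.

By Lemma 1(ii), for $b$ in an open set and $a$ in an open set depending on $b$, the plane $\operatorname{span}\{a,b\}$ is an intersection of such tangent spaces. Thus $\mathsf R(a,b)b\in\operatorname{span}\{a,b\}$ for these pairs, and by polynomiality for all pairs. The same then holds for $\mathsf W$.

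For $b\ne0$, the map $a\mapsto\mathsf W(a,b)b$ kills $b$ and preserves every line of $\mathbb R^m/\operatorname{span}\{b\}$. It acts on this quotient as a scalar, which is zero because the trace is zero. By (5), $\mathsf W(a,b)b=l(a,b)b$ with $l$ bilinear. Polarization gives
$$\mathsf W(a,b)c+\mathsf W(a,c)b=l(a,b)c+l(a,c)b.$$
Taking the trace in $c$ yields $0=(m+1)l(a,b)$. Hence $\mathsf W$ is alternating in all three arguments, and the Bianchi identity gives $\mathsf W=0$.

Compose $\Phi$ with the chart from Weyl's theorem. The level sets become locally hyperplanes, so the new factorization is flat.

*Step 2: an integrating factor.* Involutivity and Lemma 3 give
$$[X_i,X_j]=a_iX_j-a_jX_i,\qquad a_i=\alpha(X_i),$$
and this formula shows that the $a_i$ are smooth. For distinct $i,j,k$, the coefficient of $X_k$ in the Jacobi identity is $X_ia_j-X_ja_i$, which therefore vanishes. Since also $\alpha([X_i,X_j])=0$, the form $\alpha$ is closed on the leaves of $D$.

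The Poincaré lemma in a Frobenius chart [18] gives a smooth $\lambda>0$ with $X_i\log\lambda=a_i$. The fields $X_i/\lambda$ then commute, so they are coordinate fields $\partial/\partial q_i$ of a chart $(q,\chi)$. As for commuting parametrizations [10], the matrix
$$\partial\Phi_j/\partial q_i=\langle X_i,X_j\rangle/\lambda$$
is symmetric and positive definite. Hence $\Phi=\nabla_q\psi$, which proves (10).

For the converse, (10) implies involutivity and (9) with $\alpha=\mathrm d\log\lambda$ on an open set. Lemmas 3 and 2 then give type III. ∎

## 4. Closed-Loop Dissipation and Confinement

Fix a regular teacher $p$. Put $k=1$ in type I and $k=2$ in type II, and in both cases set $\chi=r$ and $\lambda=1$. In type III, take $\Phi$, $\chi$, and $\lambda$ from a mirror form. In every case,
$$\|w-p\|\asymp\|e(w)\|+\|\chi(w)-\chi(p)\|.$$

### 4.1 Storage Functions and Residuals

**Lemma 4 (A common storage).** Near $p$ there is a smooth function $S\asymp\|e\|^2$ such that
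$$\begin{aligned}\langle\nabla S,g_x\rangle&=\lambda\phi_x+O(\|e\|\,|\phi_x|)+O(\|e\|^{k+1}),\\ \nabla^2S[g_x,g_x]&=\lambda\|g_x\|^2+O(\|e\|).\end{aligned}\tag{11}$$
In type III, the term $O(\|e\|^{k+1})$ is absent.

*Proof.* Write $z=r(w)$. In type I, take the storage $S=\frac12\|e\|^2$ used in [1]. Then $\nabla S=e$ and $\nabla^2S=\mathrm P_{D_z}+O(\|e\|)$. Expanding $\phi_x$ and $g_x$ about $z$ gives
$$\langle e,g_x(w)\rangle=\phi_x(w)+\tfrac12H_x(z)[e,e]+O(\|e\|^3).\tag{12}$$

In type II, take $S=\frac12\|e\|^2-\frac16B_z[e,e,e]$. The quadratic term in (12) is replaced by one half of
$$H_x(z)[e,e]-B_z[g_x(z),e,e].$$
By (6), this form vanishes on $D_z\cap g_x(z)^\perp$. It is therefore $O(\|e\|\,|\langle g_x(z),e\rangle|)$, which is $O(\|e\|\,|\phi_x|+\|e\|^3)$. The Hessian of $S$ changes only by $O(\|e\|)$.

In type III, let $\theta^*=\Phi(p)$, and define $q^*(\chi)$ by $\nabla_q\psi(q^*,\chi)=\theta^*$. Take the Bregman divergence
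$$S=\psi(q,\chi)-\psi(q^*,\chi)-\langle\theta^*,q-q^*\rangle.$$
Then $S\asymp\|e\|^2$ and $X_iS=\lambda(\theta_i-\theta_i^*)$. Differentiating once more gives the second line of (11).

By flatness, $\phi_x$ vanishes on a hyperplane through $\theta^*$, within a fixed ball. Hence
$$\phi_x=u_x(\theta)\,\langle\nabla_\theta\bar f(\theta^*,x),\theta-\theta^*\rangle,$$
where $u_x(\theta^*)=1$ and $\nabla u_x$ is uniformly bounded. It follows that
$$\langle\nabla S,g_x\rangle=\lambda\langle\nabla_\theta\phi_x,\theta-\theta^*\rangle=\lambda\phi_x\bigl(1+O(\|e\|)\bigr).\qquad∎$$

For a round with participation measure $\pi$, put $\delta^2=\sum_x\pi(x)\phi_x(w)^2$. Let $\Delta$ denote the change of a quantity over the round.

**Lemma 5 (One round).** Near $p$, we have $\|\Delta w\|\le C\delta$. In types I and II,
$$\Delta S\le-c\delta^2+C\|e\|^{k+1}\delta,\qquad\|\Delta\chi\|\le C\|e\|\delta.\tag{13}$$
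In type III, $\Delta S\le-c\delta^2$ and $\|\Delta\chi\|\le C\delta^2$.

*Proof.* By (4), $\Delta w=-\sum_x\pi(x)\gamma_x\phi_xg_x+O(\delta^2)$, and $\delta\le C\|e\|$. Taylor's formula gives
$$\Delta S=\langle\nabla S,\Delta w\rangle+\tfrac12\nabla^2S(r(w))[\Delta w,\Delta w]+O(\|e\|\delta^2).$$
The Hessian at $r(w)\in\mathcal Z$ is positive semidefinite. Jensen's inequality and (11) therefore give
$$\Delta S\le-\lambda\sum_x\pi(x)\gamma_x\bigl(1-\tfrac12\gamma_x\|g_x\|^2\bigr)\phi_x^2+C\|e\|\delta^2+C\|e\|^{k+1}\delta.$$
The first term absorbs the second near $p$, and the third is absent in type III. Finally, $\mathrm d\chi[g_x]$ is $O(\|e\|)$ in types I and II, and zero in type III. ∎

### 4.2 Confinement and Convergence

**Proposition 2 (Guaranteed radii).** Fix a sufficiently small $\epsilon>0$ and any $\mu>0$. There is $\kappa>0$ such that the following hold whenever $\|w_0-p\|\le\rho_0$ and $T,N\ge1$.

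(i) *Finite horizon:* in types I and II, if $T\rho_0^{2k}\le\kappa$, then $\|w_t-p\|<\epsilon$ for $t\le T$ under every schedule.

(ii) *Excitation:* in types I and II, if $N\rho_0^k\le\kappa$, the same holds for all $t$ under every $(N,\mu)$-exciting schedule.

(iii) *Stability:* in type III, if $\rho_0\le\kappa$, the same holds for all $t$ under every schedule.

In (ii), and in (iii) for $(N,\mu)$-exciting schedules, $w_t$ converges exponentially to a point of $\mathcal Z$.

*Proof.* Each estimate is used up to a possible first exit from the $\epsilon$-ball, and then excludes that exit. Constants may depend on $\mu$.

(i) Young's inequality in (13) gives $\Delta S\le-c\delta^2+CS^{k+1}$. Initially $S\le C_1\rho_0^2$. If $\kappa$ is small, induction gives $S\le2C_1\rho_0^2$ up to time $T$, and $\sum_{t<T}\delta_t^2\le C\rho_0^2$. The total change of $\chi$ is at most
$$C\rho_0\sum_{t<T}\delta_t\le C\rho_0^2\sqrt T\le C\sqrt\kappa.$$
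Hence $\|w_t-p\|\le C(\rho_0+\sqrt\kappa)<\epsilon$.

(ii) Divide time into blocks of $N$ rounds. We prove inductively that at the start of each block
$$S\le S(w_0),\qquad\|\chi-\chi(w_0)\|\le CN\bigl(S(w_0)-S\bigr).\tag{14}$$
Since $N\rho_0^2\le\kappa$, such a block starts within $C(\rho_0+\kappa)$ of $p$. The argument of (i), with $T=N$, keeps the block in the ball and bounds its largest transverse error $\bar e$ by $C\rho_0$.

Let $\mathcal E=\sum\delta_t^2$ over the block. The path has length at most $C\sqrt{N\mathcal E}$ there. Let $w'$ be an iterate of the block at which $\bar e$ is attained. Excitation, (3), and the Lipschitz continuity of $\phi_x$ give
$$cN\bar e^{\,2}\le\sum_t\sum_x\pi_t(x)\phi_x(w')^2\le2\mathcal E+CN^2\mathcal E.$$
Therefore
$$\bar e^{\,2}\le CN\mathcal E,\qquad\sum_t\|e(w_t)\|\delta_t\le\bar e\sqrt{N\mathcal E}\le CN\mathcal E.\tag{15}$$

Now sum (13) over the block. The storage changes by at most $-c\mathcal E+C\rho_0^kN\mathcal E$, which is at most $-c\mathcal E/2$ for small $\kappa$. The variable $\chi$ moves by at most $CN\mathcal E$. This proves (14) for the next block.

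By (15), each block also multiplies $S$ by at most $1-c/N$. Since $\|\Delta w\|\le C\|e\|$, the state converges exponentially to a point of $\mathcal Z$.

(iii) By Lemma 5, $S$ is nonincreasing, and $\chi$ moves by at most $CS(w_0)$ in total. Thus $\|w_t-p\|\le C\rho_0$. Under excitation, (15) again gives exponential convergence. ∎

## 5. Escape Schedules and the Stability Hierarchy

We now show that the orders in Proposition 2 cannot be improved. The schedules use one client per round.

### 5.1 Tracking a Cycle

Assume type I or II. Off $\mathcal Z$, put
$$\rho=\|\vartheta\|,\qquad\sigma=\vartheta/\rho,\qquad s=\sqrt{2S}.$$
By (3), $s=\rho\,(1+O(\|w-p\|))$.

For $u\in D_p$, let $Y_u=\nabla\langle u,\vartheta\rangle$. These fields span $D$ and satisfy $Y_u(p)=u$. Define a bilinear map on $D_p$ by $L[v,u]=(Y_vY_ur)(p)$. Since $Y_ur$ vanishes on $\mathcal Z$,
$$\mathrm d_wr[Y_u(w)]=L[\vartheta(w),u]+O(\|w-p\|\,\rho\,\|u\|).\tag{16}$$
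Its skew part measures the failure of involutivity:
$$L[v,u]-L[u,v]=\mathrm P_{D_p^\perp}[Y_v,Y_u](p).\tag{17}$$

**Lemma 6 (One lap).** Fix a cycle at $p$ with $\zeta$ nonconstant. Let $M$ be a positive integer, and suppose $\nu=\epsilon+1/M$ is sufficiently small. Let $w\notin\mathcal Z$ satisfy $\|w-p\|<\epsilon$ and
$$\|\sigma(w)-\zeta(0)\|\le\sqrt\nu/M.\tag{18}$$
There is a sequence of $(m-1)M$ rounds, called a *lap*, after which (18) holds again. With $s=s(w)$, the lap has the following properties.

(i) *Transverse change:*
$$\Delta S=\begin{cases}\frac12s^3\bigl(\mathcal G+O(\sqrt\nu)\bigr)+O(s^2/M)&\text{in type I},\\[2pt] O(s^4+s^2/M)&\text{in type II}.\end{cases}$$

(ii) *Tangential change:* $\Delta r=s^2\bigl(\int_0^1L[\zeta,\zeta']\,\mathrm d\tau+O(\sqrt\nu)\bigr)$.

(iii) *Excitation:* the mean of $\langle g_x(p),v\rangle^2$ over the lap is at least $4\mu_0\|v\|^2$ for all $v\in D_p$.

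The number $\mu_0>0$ and the implied constants are independent of $\epsilon$ and $M$.

*Proof.* We work within distance $5\epsilon$ of $p$, and check below that the lap stays there.

*One round.* Let $x^0$ belong to the frame for $\zeta(\tau)$. Suppose $\sigma=\zeta(\tau)+O(1/M)$, and let $h=O(1/M)$ have either sign. By (3),
$$\phi_x/\rho=\langle g_x(p),\zeta(\tau)\rangle+O(\nu).$$
The zero $x^0$ is simple, uniformly along the cycle, and $\gamma_x$ is continuous and bounded between positive constants. The intermediate value theorem, on a segment through $x^0$, gives a client $x=x^0+O(\nu)$ in $\mathcal K$ with $-\gamma_x\phi_x=h\rho$. Its round satisfies
$$\phi_x=O(\rho/M),\qquad\Delta w=h\rho\,g_x(w)+O(\rho^2/M^2).$$

We have $g_x(w)=Y_u(w)$ for some $u=g_{x^0}(p)+O(\nu)$. Since $g_{x^0}(p)\perp\zeta(\tau)$, Taylor's formula and (16) give
$$\Delta\sigma=h\,g_{x^0}(p)+O(\nu/M),\qquad\Delta r=h\rho^2L[\zeta,g_{x^0}(p)]+O(\nu\rho^2/M).\tag{19}$$
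Similarly, (12) in type I and (11) in type II give
$$\Delta S=\begin{cases}\frac12h\rho^3H_{x^0}(p)[\zeta,\zeta]+O(\nu\rho^3/M+\rho^2/M^2)&\text{in type I},\\[2pt] O(\rho^4/M+\rho^2/M^2)&\text{in type II}.\end{cases}\tag{20}$$

*One stage.* Put $\tau_i=i/M$, and suppose $\|\sigma-\zeta(\tau_i)\|\le\sqrt\nu/M$. Define coefficients $\hat h_j$ by
$$\sum_j\hat h_j\,g_{x_j(\tau_i)}(p)=\mathrm P_{\zeta(\tau_i)^\perp}\bigl(\zeta(\tau_{i+1})-\sigma\bigr).$$
Then $\hat h_j=(h_j(\tau_i)+O(\sqrt\nu))/M$. Perform the $m-1$ rounds with $(x^0,h)=(x_j(\tau_i),\hat h_j)$.

The component removed by the projection is $O(M^{-2})$. By (19), the new direction is therefore $\zeta(\tau_{i+1})+O(\nu/M)$. For small $\nu$, this restores the tracking bound.

*The lap.* Perform the stages $i=0,\dots,M-1$. By (20), each round changes $S$ by $O(\nu S/M)$. Thus $\rho=s(1+O(\nu))$ throughout the lap. By (19), $r$ moves by $O(\epsilon^2)$, so the state remains within $5\epsilon$ of $p$. Summing (19) and (20) gives Riemann sums for the integrals in (i) and (ii), with the stated errors.

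The mean in (iii) equals
$$\frac1{m-1}\int_0^1\sum_j\langle g_{x_j(\tau)}(p),v\rangle^2\,\mathrm d\tau+O(\nu)\|v\|^2.$$
The integral vanishes only if $v$ is parallel to every $\zeta(\tau)$. Since $\zeta$ is continuous and nonconstant, this forces $v=0$. The form is thus positive definite, which proves (iii). ∎

### 5.2 Sharp Stability Radii

**Theorem 2 (Stability hierarchy).** Suppose Assumption 1 holds. Let $p\in\mathcal W_*$, and fix a local solver. There are $\epsilon_0,\mu_0>0$ such that, for all fixed $\epsilon\in(0,\epsilon_0]$ and $\mu\in(0,\mu_0]$, the following hold as $T,N\to\infty$.

(i) *Transverse escape:* in type I,
$$R_T\asymp T^{-1/2},\qquad R_N^{\rm pe}\asymp N^{-1}.$$
The escaping trajectories can be chosen to reach $\|e\|\ge c\epsilon$.

(ii) *Tangential escape:* in type II,
$$R_T\asymp T^{-1/4},\qquad R_N^{\rm pe}\asymp N^{-1/2}.$$
The escaping trajectories can be chosen so that $\|e\|$ stays comparable to its initial value until the exit.

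(iii) *Stability:* in type III, $R_T\asymp R_N^{\rm pe}\asymp1$.

The constants may depend on the model, $\mathcal K$, $p$, the solver, $\epsilon$, and $\mu$.

*Proof.* Proposition 2 gives (iii) and all the lower bounds. For the upper bounds, we construct for each large $M$ a trajectory that starts within $CM^{-1/k}$ of $p$ and exits after $O(M)$ laps.

The map $\vartheta$ is a local diffeomorphism on $p+D_p$. Hence, for any small $s_0>0$, there is a point $w_0$ with $\sigma(w_0)=\zeta(0)$, $s(w_0)=s_0$, and $\|w_0-p\|\le2s_0$.

*Type I.* Take the cycle of Proposition 1. For small $\nu$ and a sufficiently large constant $C_0$, Lemma 6(i) gives $\Delta S\ge\mathcal Gs^3/8$ whenever $s\ge C_0/M$. Start with $s_0=C_0/M$.

Every lap that begins in the $\epsilon$-ball increases $s$ by at least $cs^2$, and so decreases $1/s$ by a fixed positive amount. After $O(M)$ laps, some lap must end outside the ball. By Lemma 6(ii), $\|\Delta r\|\le Cs^2\le C\Delta s$ on each lap. At that endpoint, $\epsilon\le\|w-p\|\le Cs$, so $\|e\|\ge c\epsilon$.

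*Type II.* The skew form (17) is nonzero. It cannot vanish on $\sigma^\perp$ for every $\sigma\in\Omega\cap\mathbb S$. Otherwise it would do so for every $\sigma\in\mathbb S$ by analyticity, and any two vectors lie in some $\sigma^\perp$ because $m\ge3$. By Stokes' theorem, some small closed curve $\zeta$ in $\Omega\cap\mathbb S$ therefore has
$$b:=\int_0^1L[\zeta,\zeta']\,\mathrm d\tau\ne0.$$
Equip it with the frames of Lemma 1(i), and start with $s_0=M^{-1/2}$.

While $s\in[s_0/2,2s_0]$, each lap changes $S$ by $O(M^{-2})$. This range is thus preserved for $c_1M$ laps, unless the state exits earlier. Each of these laps increases $\langle b/\|b\|,r\rangle$ by at least $c_2/M$. The constants $c_1,c_2$ do not depend on $\epsilon$. Since $\|r-p\|<2\epsilon$ in the ball, an exit occurs if $\epsilon_0<c_1c_2/8$.

*The radii.* Both constructions use $O(M^2)$ rounds. Choosing $M=\lfloor c\sqrt T\rfloor$ gives $R_T\le CT^{-1/(2k)}$.

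For the second radius, choose $M=\lfloor N/(2m-2)\rfloor$, and extend the schedule by repeating the clients of its last lap. Every window of $N$ rounds contains a whole lap, of length at least $N/4$. By Lemma 6(iii), the schedule is $(N,\mu_0)$-exciting. Hence $R_N^{\rm pe}\le CN^{-1/k}$. ∎

**Corollary 1 (Criterion for stability under every schedule).** Under Assumption 1, the following are equivalent.

(i) The regular teachers that are stable for some local solver form a non-null set.

(ii) Every regular teacher is stable for every local solver.

(iii) The model has a mirror form near every regular point.

*Proof.* By Theorem 1, (iii) is equivalent to type III, which gives (ii) by Theorem 2. Clearly (ii) implies (i). In types I and II, no point of $\mathcal W_*$ is stable for any local solver, so (i) fails. ∎

Table 1 collects the hierarchy, together with the examples of the next section.

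**Table 1.** Stability radii at teachers in $\mathcal W_*$.

| Type | Geometry | $R_T$ | $R_N^{\rm pe}$ | Example |
|---|---|---|---|---|
| I | incompatible | $T^{-1/2}$ | $N^{-1}$ | two-layer linear network of width at least two |
| II | compatible, not involutive | $T^{-1/4}$ | $N^{-1/2}$ | quaternion product |
| III | mirror form | $1$ | $1$ | scalar–vector product |

## 6. Case Study: Factorized Models and Neural Networks

By Lemma 2, a calculation at one regular point suffices to exclude compatibility or involutivity.

### 6.1 Factorized Linear Models

Let $f(w,x)=\langle\Phi(w),x\rangle$, where $\Phi$ is an analytic submersion into $\mathbb R^d$, $d\ge3$, and $0\notin\mathcal K$. Assumption 1 holds, every point is regular, and the factorization is flat. With $G=\mathrm d\Phi\,\mathrm d\Phi^\top$, condition (9) asks for a linear form $\alpha$ on $\mathbb R^d$ such that
$$\mathrm d\Phi\bigl[[X_\xi,X_{\xi'}]\bigr]=\alpha(\xi)G\xi'-\alpha(\xi')G\xi.\tag{21}$$

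**Example 1 (Width one).** The model of [1] is $\Phi(a,b)=ab$, taken here with $a>0$ and $b\in\mathbb R^d$. It has the mirror form
$$q=b,\qquad\chi=a^2-\|b\|^2,\qquad\lambda=a,\qquad\psi=\tfrac13\bigl(\chi+\|q\|^2\bigr)^{3/2}.$$
A time-warped mirror description of this model was found in [11]. The model has type III, so it is locally stable under every participation pattern.

**Example 2 (Width at least two).** Let $\Phi(a,A)=A^\top a$, with $a\in\mathbb R^J\setminus\{0\}$, $A\in\mathbb R^{J\times d}$, and $J\ge2$. Then $X_\xi=(A\xi,a\xi^\top)$ and $G=\|a\|^2I+A^\top A$. The left side of (21) is $\langle\xi,\Phi\rangle\xi'-\langle\xi',\Phi\rangle\xi$.

Take $a=\mathbf e_1$ and $A=\mathbf e_1\mathbf e_1^\top+\mathbf e_2\mathbf e_2^\top$, so that $\Phi=\mathbf e_1$ and $G=\operatorname{diag}(2,2,1,\dots,1)$. The pair $(\mathbf e_1,\mathbf e_2)$ forces $\alpha(\mathbf e_1)=1/2$, while $(\mathbf e_1,\mathbf e_3)$ forces $\alpha(\mathbf e_1)=1$. The model has type I.

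**Example 3 (Quaternion product).** Let $\Phi(a,b)=ab$ for quaternions $(a,b)\ne(0,0)$. Then $X_\xi=(\xi\bar b,\bar a\xi)$ and $G=\|w\|^2I$. The left side of (21) equals $X_\xi(G\xi')-X_{\xi'}(G\xi)$, so (21) holds everywhere with $\alpha(\xi)=X_\xi\log\|w\|^2$.

At $(a,b)=(1,0)$, every vector of $D$ has zero first component, whereas $[X_1,X_{\mathrm i}]=(2\mathrm i,0)$. The model has type II.

### 6.2 Networks of Arbitrary Depth

**Proposition 3 (Tanh networks).** Consider a fully connected tanh network with a scalar affine output and all weights and biases trained. Suppose it has at least two inputs and at least two units in its last hidden layer. Then it satisfies Assumption 1 and has type I.

*Proof.* Write
$$f=a_0+\sum_{i=1}^Ja_it_i,\qquad t_i=\tanh(\langle u_i,y\rangle+b_i),$$
where $y(x)$ is the input to the last hidden layer. The gradient is nonzero because $\partial f/\partial a_0=1$. The derivatives in the bias and two weights of a first-layer unit are $\varphi$, $\varphi x^{(1)}$, and $\varphi x^{(2)}$, where $x^{(j)}$ are input coordinates and $\varphi\not\equiv0$. This gives Assumption 1.

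*Choice of a point.* Take an open box of regular points on which $a_1\ne0$ and $y_1$ is nonconstant in $x$. Fix the parameters of the earlier layers. Let $\mathbb F$ be the field of functions of $x$ generated over $\mathbb R$ by the components of $y$ and their first parameter derivatives.

We can choose $u_1,\dots,u_J$ successively in the box so that $t_1,\dots,t_J$ are algebraically independent over $\mathbb F$. Otherwise, $\exp(2\langle u,y\rangle)$ would be algebraic over one finitely generated field for an open set of $u$. Taking quotients, the same would hold for $\exp(\tau y_1)$ for all small $\tau$. This is impossible, because rationally independent values of $\tau$ give algebraically independent functions.

At the chosen point, each first parameter derivative of $f$ is a polynomial in $\mathbb F[t_1,\dots,t_J]$ of degree at most two, with no mixed monomials.

*Incompatibility.* Suppose this point is compatible. By (2) and (6), there is a symmetric bilinear map $\Lambda$, independent of $x$, such that $H_x[v,v]=\langle g_x,\Lambda[v,v]\rangle$ for every $v\in\mathbb R^n$ orthogonal to $g_x$.

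Put $F=\partial f/\partial b_1=a_1(1-t_1^2)$, and take $v=t_2\,\partial_{b_1}-F\,\partial_{a_2}$. We obtain
$$-2t_1t_2^2F=t_2^2Q_1+t_2FQ_2+F^2Q_3,$$
where the $Q_j$ are constant linear combinations of first parameter derivatives. The identity holds on $\mathcal K$, and hence in $\mathbb F[t_1,\dots,t_J]$.

It follows that $F$ divides $Q_1$ and $t_2$ divides $Q_3$. Thus $Q_1=c_1F$ and $Q_3=t_2(c_2+c_3t_2)$ with $c_j\in\mathbb F$. Division by $t_2F$ gives
$$-2t_1t_2=c_1t_2+Q_2+F(c_2+c_3t_2).$$
The right side has no monomial $t_1t_2$, a contradiction. ∎

### 6.3 Discussion

Each escape in Theorem 2 uses finitely many correctly labelled clients. They have common passivity indices and tubular neighborhoods, and their average loss has a uniform quadratic margin near the teacher. These quantities therefore cannot by themselves give a stability radius that is valid for every schedule.

This is consistent with [1], where participation is fixed and the margin absorbs a cubic residual. When participation varies, that residual accumulates in type I. In type II it can be removed by correcting the storage, but confinement fails. In type III both problems disappear. The scalar–vector model has type III, and Example 2 shows that one additional hidden unit changes it to type I.

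## 7. Conclusion

For analytic models satisfying Assumption 1, we determined the order of the stability radius of federated averaging under arbitrary participation, at almost every teacher. Cubic compatibility and involutivity select one of three orders. Stability on a non-null set of teachers is equivalent to a local mirror form, so complete conserved quantities are necessary for it.

The results are local and concern worst-case schedules chosen with knowledge of the initial state. They do not assert instability under independent random sampling. The exact radii at teachers outside $\mathcal W_*$, models whose gradient direction varies in only one dimension, and clients with internal dynamics remain open.
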